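# On input length and gradient convergence in sigmoid networks: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ithapu, Ravi and Singh relate the convergence of mini-batch stochastic gradients to the size of a sigmoid network. Their basic theorem bounds the expected squared gradient of a single-layer network at a random stopping iteration. That theorem cannot be proved as printed, because it is false for long inputs. We give a short proof, from two scalar inequalities, of a bound of the same form that holds for every network size. Its two constants are within factors $1.03$ and $16/9$ of the best possible worst-case values. We also show that the printed constants are valid for all data exactly when there are at most ten inputs.

## I. Introduction

General convergence theorems for stochastic gradients are stated in terms of a smoothness constant and a noise level. Someone training a network knows other quantities, namely its layer lengths and a few statistics of the data. A bound in those terms says how the stepsize and batch size should change as the network grows.

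Ithapu, Ravi and Singh [1] propose several such bounds. The one on which they build the others, and which we take as their main theorem, is [1, Theorem III.1]. It concerns one sigmoid layer with $d_x$ inputs and $d_y$ outputs. It allows a range of stepsizes independent of $d_x$, and its noise term is proportional to $d_xd_y$. Neither feature is correct in general. In the worst case the stepsize must shrink like $1/d_x$, and the noise term must grow like $d_x^2d_y$. We therefore do not prove the printed statement in full. We prove it in every dimension where it is true, and give a replacement for all dimensions.

*Overview:* Each output unit sees the weights through a single number, its pre-activation. We apply Taylor's formula to that number and average afterwards. The input statistics then enter on their own, and no derivative of a matrix-valued gradient has to be estimated.

The **contributions** are: **(a)** a short, self-contained proof of the corrected bound; **(b)** examples showing that its constants are nearly optimal; and **(c)** the exact range of dimensions in which the printed theorem holds.

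### A. Related Work

Random stopping and the telescoping argument are due to Ghadimi and Lan [3, Theorem 2.1]. Taking expectations one step at a time, as we do, follows Bottou, Curtis and Nocedal [4, Section 4]. The constants in [1], which reappear in [2], are those that [3] would give for a gradient with Lipschitz constant $13/8$ and single-sample variance $d_xd_y/16$. The proofs of [1] are in a separate report that we have not consulted. We use the algorithm as defined in [1, Section II].

Tholeti and Kalyani [5] bound the gradient Lipschitz constant of shallow sigmoid networks through the eigenvalues of the Hessian. Their bounds contain the factor $\|\mathbf x\|^2$, and they record the numerical maximum $0.077$ of the scalar function that we bound by $(9/32)^2$.

The simplest earlier route we know to a correct bound is to feed such a Lipschitz estimate, together with a variance estimate, into [3]. Our proof keeps the telescoping but removes the Hessian computation, the Lipschitz estimate and the multivariate descent lemma. This is the extent of the simplification we claim.

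The other arguments also use known ideas: period-two orbits of gradient descent (see, e.g., [6]), linearization of constant-stepsize iterations near a minimum [7], and Sturm's comparison argument. We know of no earlier correction to [1].

## II. Preliminaries

### A. Notation

The data $(\mathbf x,\mathbf y)$ have an arbitrary distribution on $[0,1]^{d_x}\times[0,1]^{d_y}$. The sigmoid $\sigma(u)=1/(1+\exp(-u))$ acts coordinatewise. A single-layer network (1-NN) with weights $\mathbf W\in\mathbb R^{d_y\times d_x}$ has loss and objective
$$\mathcal L(\mathbf x,\mathbf y;\mathbf W)=\|\mathbf y-\sigma(\mathbf W\mathbf x)\|^2,\qquad f(\mathbf W)=\mathbb E\,\mathcal L(\mathbf x,\mathbf y;\mathbf W).$$
Norms and inner products of matrices are Frobenius.

From a fixed $\mathbf W^1$, the algorithm iterates $\mathbf W^{k+1}=\mathbf W^k-\gamma G^k$, where $G^k$ averages $\nabla_{\mathbf W}\mathcal L$ at $\mathbf W^k$ over $B$ fresh independent samples. It returns $\mathbf W^R$, where $R$ is uniform on $\{1,\dots,N\}$ and independent of the samples. Put
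$$D_f=f(\mathbf W^1)-\inf f,\qquad \lambda=\lambda_{\max}(\mathbb E\,\mathbf x\mathbf x^T),\qquad m=\mathbb E\|\mathbf x\|^2 .$$
Then $\lambda\le m\le d_x$.

**Definition 1 (Admissible constants).** A pair of nonnegative numbers $(a,e)$ is *admissible* for a data distribution if
$$\mathbb E\|\nabla f(\mathbf W^R)\|^2\le\frac1{1-a\gamma}\left(\frac{D_f}{N\gamma}+\frac{e\gamma}{B}\right)\tag{1}$$
for all $\mathbf W^1$, $N$, $B$ and all $\gamma>0$ with $a\gamma<1$.

The theorem of [1] asserts that the *printed constants*
$$a=\frac{13}{16},\qquad e=\frac{13\,d_xd_y}{256}\tag{2}$$
are always admissible. The condition $a\gamma<1$ is implicit there.

The theorem also calls $\gamma_o=\sqrt{Bf(\mathbf W^1)/(eN)}$ the optimal stepsize, in the sense of balancing the two terms of the bound. This part is immediate for any $e>0$. Once $D_f$ is replaced by its upper bound $f(\mathbf W^1)$, the arithmetic-geometric mean (AM–GM) inequality shows that $\gamma_o$ minimizes the bracket in (1).

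### B. Roadmap

Section III states the results, and Section IV notes a consequence for deeper networks. The proofs are in the appendices. Appendix A alone proves the corrected theorem.

**Why change the constants?** Take the sizes used as an illustration in [1]: $d_x=100$, $d_y=5$ and $B=50$. Let $\mathbf x=\mathbf 1$ and $\mathbf y=\frac12\mathbf 1$ be deterministic, where $\mathbf 1$ is the all-ones vector. Start every weight at $(\ln 3)/100$, and let $\gamma=(64\ln3)/300\approx0.234$.

When the pre-activations equal $\pm\ln3$, every entry of the gradient equals $\pm3/32$. One step therefore changes the pre-activations by $\mp100\gamma\cdot 3/32=\mp2\ln 3$. The iterates alternate forever, and the left side of (1) is $500(3/32)^2>4.39$. With $D_f=5/16$ and the constants (2), the right side is less than $1.8$ for every $N$.

## III. Single-layer Networks

The first result holds for all network sizes and all data.

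**Theorem III.1 (1-NN, Constant Stepsize).** *The constants*
$$a=\frac{81}{1024}\,\lambda,\qquad e=\frac{\lambda\, m\, d_y}{144}\tag{3}$$
*are admissible.*

*Remarks:* Increasing $a$ or $e$ preserves admissibility. Since $7\cdot81/1024<13/16$ and $7/144<13/256$, the printed theorem follows whenever $\lambda\le7$. This covers all networks with $d_x\le7$, and inputs of any length normalized to $\|\mathbf x\|\le1$. If $a\gamma_o\le\frac12$, the stepsize $\gamma_o$ computed from (3) gives
$$\mathbb E\|\nabla f(\mathbf W^R)\|^2\le\frac13\sqrt{\frac{\lambda\, m\,d_y\,f(\mathbf W^1)}{BN}} .$$
So the rate $N^{-1/2}$ claimed in [1] survives.

With no information about the data, (3) gives $a=81d_x/1024$ and $e=d_x^2d_y/144$. The next result shows that these values can be improved by factors of at most $1.03$ and $16/9$.

**Theorem III.2 (Necessary Constants).** *Let $d_x\ge2$. If $(a,e)$ is admissible for every data distribution, then*
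$$a\ge\frac{48}{625}\,d_x,\qquad e\ge\frac{d_x^2d_y}{256}.$$
*Moreover, if $d_x\ge14$, then for every $\gamma\in(0,16/13)$ the bound (1) with the constants (2) fails for some data, $N$ and $B$, with $\mathbf W^1=0$.*

*Remarks:* The last assertion shows that a smaller fixed stepsize does not rescue the printed theorem. The first rules out $a=13/16$ as soon as $d_x\ge11$, because $528/625>13/16$. Only $d_x=8,9,10$ remain to be decided.

**Theorem III.3 (Range of the Printed Theorem).** *For any $d_y$, the constants (2) are admissible for every data distribution if and only if $d_x\le10$.*

*Remarks:* The three remaining dimensions need one more observation: curvature and gradient variance cannot both be large at the same weights. That argument is longer than the proof of Theorem III.1, and it serves only to close this gap.

## IV. Multi-layer Networks

The example of Section II-B also applies to [1, Corollaries V.1 and VI.1], whose bounds tend to zero as $N,B\to\infty$. Take one hidden layer of length $400$, no biases, all units retained, $\mathbf x=0$ and $\mathbf y=\frac12\mathbf 1$. The hidden weights have zero gradient, however they were pretrained, so their stepsize may be as small as those corollaries require. The hidden representation is constantly $\frac12\mathbf 1$, which has squared norm $100$.

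Start every output weight at $(\ln3)/200$ and give the output layer the stepsize $(64\ln3)/300$. If that layer is unconstrained, or its box contains $\pm(\ln3)/200$, it follows the same two-cycle as before. Its gradient norm is then a positive constant for all $N$ and $B$.

These corollaries therefore need correction too. We offer no replacement for them, and make no claim about the autoencoder bound [1, Theorem IV.1].

## Appendix A. Proof of Theorem III.1

For $y\in[0,1]$ let $\ell_y(u)=(\sigma(u)-y)^2$. We first show that
$$|\ell_y'|\le\frac8{27},\qquad \frac12\ell_y''\le\Big(\frac9{32}\Big)^2.\tag{4}$$
Both derivatives are affine in $y$, and $\ell_1(u)=\ell_0(-u)$, so it suffices to take $y=0$. With $s=\sigma(u)$,
$$0\le\ell_0'=2s^2(1-s)\le\frac8{27},\qquad \frac12\ell_0''=s(1-s)\cdot s(2-3s).$$
The last two factors have mean $s(3-4s)/2\le 9/32$. If both are nonnegative, AM–GM gives (4). Otherwise their product is negative.

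Now fix $\mathbf W$, let $g=\nabla f(\mathbf W)$, and let $G$ be the mini-batch gradient at $\mathbf W$. Taylor's formula gives
$$\ell_y(u+t)\le\ell_y(u)+\ell_y'(u)\,t+(9/32)^2t^2 .$$
Apply this with $y=y_j$, $u=(\mathbf W\mathbf x)_j$ and $t=-\gamma(G\mathbf x)_j$, for a sample $(\mathbf x,\mathbf y)$ independent of $G$. Sum over $j$ and average over that sample. Since $\mathbb E_{\mathbf x}\|G\mathbf x\|^2\le\lambda\|G\|^2$,
$$f(\mathbf W-\gamma G)\le f(\mathbf W)-\gamma\langle g,G\rangle+a\gamma^2\|G\|^2.\tag{5}$$

As $G$ averages $B$ independent terms with mean $g$, we have $\mathbb E\|G\|^2=\|g\|^2+V/B$, where
$$V=\mathbb E\|\nabla_{\mathbf W}\mathcal L\|^2-\|g\|^2\le(8/27)^2\,m\,d_y$$
by (4). Since $\frac9{32}\cdot\frac8{27}=\frac1{12}$, we have $aV\le e$. Averaging (5) over the batch gives
$$\gamma(1-a\gamma)\|g\|^2\le f(\mathbf W)-\mathbb Ef(\mathbf W-\gamma G)+\frac{e\gamma^2}B.\tag{6}$$

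Apply (6) at $\mathbf W^1,\dots,\mathbf W^N$, take expectations and add. The objective values telescope to at most $D_f$. Dividing by $N\gamma(1-a\gamma)$ yields (1). ∎

## Appendix B. Proof of Theorem III.2

Write $d=d_x$ and $\kappa=\gamma d$. In both examples all output units have the same label and the same initial row of weights, so all rows remain equal.

*The bound on $a$.* Suppose that $a<48d/625$. Choose $\gamma$ with $a\gamma<1$ and $\kappa>625/48$. Let $c=\ln(3/2)$, so that $\sigma(-c)=2/5$, and put
$$F(u)=\tfrac12\big(\ell_0(u-c)+\ell_1(u+c)\big).$$
This function is even, and $F''(0)=\ell_0''(-c)=96/625>2/\kappa$. Since $F'(0)=0$ and $F'$ is bounded, there is $u_*>0$ with $\kappa F'(u_*)=2u_*$. The map $u\mapsto u-\kappa F'(u)$ therefore swaps $u_*$ and $-u_*$.

For batch size $B$, take two equally likely samples: $\mathbf x_0=\mathbf 1$ with label $0$, and $\mathbf x_1=(1-1/B,1,\dots,1)$ with label $1$. These inputs are linearly independent. We may thus choose the initial row so that their pre-activations are $(u_0,u_1)=(u_*-c,\,u_*+c)$. If $\pi_j$ is the frequency of sample $j$ in the batch, one step is
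$$u_i\leftarrow u_i-\gamma\sum_{j=0,1}\pi_j\,\ell_j'(u_j)\,\langle\mathbf x_i,\mathbf x_j\rangle .$$

As $B\to\infty$, we have $\pi_j\to\frac12$ in probability and $\langle\mathbf x_i,\mathbf x_j\rangle\to d$. By induction, the pre-activations at iteration $k$ converge in probability to $((-1)^{k-1}u_*-c,\ (-1)^{k-1}u_*+c)$.

For fixed $N$, bounded convergence shows that the left side of (1) tends to $d\,d_yF'(u_*)^2>0$. Since $D_f\le d_y$, the upper limit of the right side is at most $d_y/(N\gamma(1-a\gamma))$. This is a contradiction for large $N$.

*The bound on $e$.* Let $\mathbf x=\mathbf 1$, let the label be uniform on $\{0,1\}$, and let $\mathbf W^1=0$. At pre-activation $u$, each unit has expected loss $\frac14+(\sigma(u)-\frac12)^2$, so $D_f=0$. If $\bar y_k$ is the mean label in batch $k$, the pre-activation $u_k$ at iteration $k$ satisfies
$$u_1=0,\qquad u_{k+1}=u_k-2\kappa\,\sigma'(u_k)\big(\sigma(u_k)-\bar y_k\big).$$
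Recall that $\sigma'(0)=\frac14$. By the central limit theorem, the independence of batches and induction on $k$, the variable $\sqrt B\,u_k$ converges in distribution to $Z_k$ as $B\to\infty$, where
$$Z_1=0,\qquad Z_{k+1}=\Big(1-\frac\kappa8\Big)Z_k+\frac\kappa4\,\xi_k$$
and the $\xi_k$ are independent standard normal variables. Hence $B\|\nabla f(\mathbf W^k)\|^2$ converges in distribution to $d\,d_yZ_k^2/64$. As $k\to\infty$,
$$\mathbb EZ_k^2=\frac{\kappa^2}{16}\sum_{i=0}^{k-2}\Big(1-\frac\kappa8\Big)^{2i}$$
tends to $\kappa/(4(1-\kappa/16))$ if $\kappa<16$, and to infinity otherwise.

Suppose that (1) holds at this $\gamma$ for all $N$ and $B$. Multiply it by $B/\gamma$, let $B\to\infty$ using Fatou's lemma, and then let $N\to\infty$. We obtain $d\gamma<16$ and
$$\frac{e}{1-a\gamma}\ge\frac{d^2d_y}{256\,(1-d\gamma/16)} .$$
Letting $\gamma\to0$ gives the bound on $e$. For $d\ge14$, the constants (2) violate these necessary conditions at every $\gamma\in(0,16/13)$. ∎

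## Appendix C. Proof of Theorem III.3

Theorem III.2 excludes $d_x\ge11$. Let $d=d_x\le10$ and $0<\gamma<16/13$. It suffices to prove (6) with the constants (2). Each term of (6) is a sum over output units, so we may assume $d_y=1$.

*Two more scalar inequalities.* Write $\ell=\ell_y$ and $M=1+(9/16)^2=337/256$. We claim that
$$\ell''\le\tfrac3{16}(1-\ell),\qquad 1-\ell\le M-8(\ell')^2.\tag{7}$$

Since $\ell''+\frac3{16}\ell$ is convex in $y$, the first inequality reduces by symmetry to $y=0$. It is clear for $s>2/3$, where $\ell''<0$. For $s\le 2/3$,
$$\tfrac3{16}(1-\ell)-\ell''=\frac{1-s}{144}\Big[(12s-5)^2(6s+1)+2-3s\Big]\ge0 .$$

For the second, let $z=|2s-1|$. Then
$$8(\ell')^2-\ell=\ell\,\big[2(1-z^2)^2-1\big],$$
which is nonpositive if $z^2\ge\frac12$. Otherwise it is at most $(9/16)^2$, because
$$\ell\le\frac{(1+z)^2}4,\qquad 2(1-z^2)^2-1\le(1-2z^2)^2,$$
and $0\le(1+z)(1-2z^2)\le1+z-2z^2\le 9/8$. This proves (7).

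*Curvature versus variance.* Keep $\mathbf W,g,G,V$ from Appendix A. We show that (5) also holds with $a$ replaced by
$$K_1=\tfrac3{32}(Md-8V).$$
We may assume $G\ne0$. Put
$$\phi(\theta)=1-f(\mathbf W-\theta\gamma G),\qquad \omega=\tfrac14\sqrt{3d}\;\gamma\|G\| .$$
The first inequality in (7), with $1-\ell\ge0$ and $(G\mathbf x)^2\le d\|G\|^2$, gives $\phi''+\omega^2\phi\ge0$. Also $\|G\|\le\frac8{27}\sqrt d$ by (4), so $\omega<1.6<\pi$.

Let $\psi(\theta)=\phi(0)\cos\omega\theta+\phi'(0)\,\omega^{-1}\sin\omega\theta$. Integration by parts gives
$$\phi(1)-\psi(1)=\int_0^1\frac{\sin(\omega(1-\theta))}{\omega}\,\big(\phi''+\omega^2\phi\big)(\theta)\,d\theta\ge0 .$$

Next we bound the amplitude $A$ of $\psi$. Let $b=M-8\,\mathbb E[\ell_y'(\mathbf W\mathbf x)^2]$. Then $0\le\phi(0)\le b$ by (7), and $b>\frac13$ by (4). Since $\phi'(0)=\gamma\langle g,G\rangle$, the Cauchy–Schwarz inequality gives
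$$A=\sqrt{\phi(0)^2+\frac{\phi'(0)^2}{\omega^2}}\le\sqrt{b^2+\frac{16\|g\|^2}{3d}}\le b+\frac{8\|g\|^2}d\le M-\frac{8V}d .$$
The last step uses $V\le d\,\mathbb E[\ell_y'(\mathbf W\mathbf x)^2]-\|g\|^2$. As $|\psi''|\le\omega^2A$, Taylor's formula yields
$$\phi(1)\ge\psi(1)\ge\phi(0)+\phi'(0)-\tfrac12\omega^2A\ge\phi(0)+\gamma\langle g,G\rangle-K_1\gamma^2\|G\|^2 .$$
This is (5) with the coefficient $K_1$.

*Conclusion.* Together with Appendix A, this shows that (5) holds with the coefficient $K=\min\{81d/1024,\,K_1\}$, which does not depend on the batch. We have $K\le810/1024<13/16$ and
$$KV\le\frac3{32}V(Md-8V)\le\frac{3M^2d^2}{1024}\le\frac{13d}{256}.$$
The last inequality uses $d\le10$ and $30M^2<52$, that is, $3407070<3407872$. Averaging over the batch now gives (6) with the constants (2), and telescoping gives (1). ∎
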